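# SHARP STABILITY OF SOLUTION RULES FOR REGULAR SET SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how stably a common point of shifted closed sets in a Euclidean space can be chosen. Regularity (transversality) of the system is equivalent to the existence of a random choice that keeps the reference point whenever possible and is Lipschitz in weak $L^1$. In the mean, a regular system admits a choice with modulus of continuity $t\log(1/t)$. If the shifted systems have at most $N$ solutions, it admits a random choice with Lipschitz constant $O(\log N)$. The main result is that in dimension four or more neither logarithm can be improved, even by randomization. It is deduced from a Lipschitz compact-valued multifunction in the plane all of whose selections, including the measure-valued ones, have mean modulus of continuity at least of order $t\log(1/t)$.

*Mathematics Subject Classification.* 49J53, 49K40, 54C65; Secondary: 26B30, 90C31.

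*Key words and phrases.* set system, regularity, implicit function, selection, Kantorovich distance, bounded variation.

## 1. INTRODUCTION

When smooth manifolds meet transversally, the implicit function theorem gives a common point of the shifted manifolds that depends smoothly on the shifts. For closed sets $\Omega_1,\dots,\Omega_n$, Kruger [11] studied a *regularity* property, now also called transversality. He showed that it is equivalent to the strong metric inequality and to the metric regularity of an associated multifunction. In effect, it says that the solution set
$$S(a)=\bigcap_{i=1}^n(\Omega_i-a_i),\qquad a=(a_1,\dots,a_n),$$
depends locally on $a$ in a Lipschitz way. This leaves a question about individual solutions: *how stably can one choose a point $s(a)\in S(a)$?*

A Lipschitz multifunction with compact values in a Euclidean space has a Lipschitz selection if its values are convex [2], or if it depends on one real variable [4, 10]. With two variables there may be no continuous selection. The standard example is the two-valued inverse of $re^{i\varphi}\mapsto re^{2i\varphi}$ (see [3]).

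This obstruction is mild. One cut gives a selection of bounded variation. Moreover, giving each of the two values probability $1/2$ defines a Lipschitz family of measures, and equal weights do the same for every Lipschitz $Q$-valued function in the sense of Almgren (see [8]). One could therefore hope that regularity always provides a choice that is Lipschitz *in the mean*, the mean being taken over the shifts or over a random seed.

We show that it does not, and find the exact loss. If the shifts change by $t$, a suitably chosen solution changes in the mean by $O(t\log(1/t))$. If there are at most $N\ge2$ solutions, a random choice changes by $O(t\log N)$. Both orders are attained by pairs of sets in $\mathbb R^4$, the second by unions of $N$ convex polyhedra. The same orders are optimal for assigning to each compact planar set a probability measure carried by it. We know of no earlier sharp estimates for these problems. For differentiability of Lipschitz multifunctions under additional structure, see [7, 8].

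The upper estimates use familiar tools: dyadic refinement, and the random radii and random orders of [6, 9]. Logarithmic lower bounds are known for the related problem of approximating a grid by trees [1]. Here the obstruction must be realized by closed sets in a fixed Euclidean space, with a fixed regularity constant.

The difficulty is that an obstruction of fixed strength is needed at every scale, while the slopes of the successive perturbations must not accumulate. We use a bounded continuous multivalued vector field whose branches all have divergence at least one. No single-valued field on the plane has this property. Copies of it are inserted into affine pieces, as in convex integration [12]. Each copy is shaped by the barrier $-\log\det(I-T^\top T)$ at the current slope $T$, as a step is in an interior-point method [13]. The barrier keeps all slopes below one, and it also produces the test field that proves the lower estimate. Repeated branching was used for another purpose by Schioppa [14].

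Solution rules are defined in Section 2. Section 3 describes a random choice of a point of a closed set, and Section 4 derives from it the criterion for regularity and the upper estimates. The multivalued field is built in Section 5 and iterated in Section 6. Section 7 contains the lower estimates.

Throughout, $X$ is a Euclidean space of dimension $m$ with norm $|\cdot|$, and $\|a\|=\max_i|a_i|$ on $X^n$. Closed balls are written $B_\rho(x)$, or $B_\rho$ if $x=0$. For matrices $\|\cdot\|$ is the operator norm, and for sets $|\cdot|$ is Lebesgue measure. Continuity and Lipschitz constants of multifunctions refer to the Hausdorff distance $d_H$. The Kantorovich distance $d_K(\mu,\mu')$ is the minimum of $\int|y-y'|\,d\pi$ over the couplings $\pi$ of $\mu$ and $\mu'$. The letters $c,C$ denote positive absolute constants, and $C_m$ denotes a constant depending only on $m$.

## 2. REGULARITY AND SOLUTION RULES

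Let $\Omega_1,\dots,\Omega_n\subset X$ be closed and $x^\circ\in\bigcap_i\Omega_i$. The constant $\hat\theta=\hat\theta[\Omega_1,\dots,\Omega_n](x^\circ)$ is the supremum of those $\alpha\ge0$ for which
$$\Big(\bigcap_{i=1}^n(\Omega_i-\omega_i-a_i)\Big)\cap B_\rho\ne\emptyset \tag{1}$$
for all small $\rho>0$, all $\omega_i\in\Omega_i$ near $x^\circ$ and all $a_i\in B_{\alpha\rho}$ [11, Proposition 7]. The system is *regular* at $x^\circ$ if $\hat\theta>0$.

By [11, Proposition 22 and Theorem 1], $1/\hat\theta$ is the infimum of those $\beta>0$ for which the *strong metric inequality*
$$d(x,S(a))\le\beta\max_i d(x+a_i,\Omega_i),\qquad x\in B_\delta(x^\circ),\ \|a\|\le\delta, \tag{2}$$
holds with some $\delta>0$.

**Definition 1.** A *solution rule* on a neighborhood of $0\in X^n$ is a Borel map $s$ with $s(a)\in S(a)$. A *random solution rule* depends in addition, jointly measurably, on a point of a probability space.

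Let $\lambda[\Omega_1,\dots,\Omega_n](x^\circ)$ be the infimum of those $K>0$ for which some random solution rule near $0$ satisfies
$$s(a)=x^\circ\ \text{ if }x^\circ\in S(a),\qquad \mathbb P\{|s(a)-s(a')|>r\}\le\frac{K\|a-a'\|}{r}\quad(r>0). \tag{3}$$
If there is no such $K$, this constant is $+\infty$.

**Proposition 1.** *Suppose (2) holds. Put $\rho=\delta/22$, $\varepsilon=\min(\delta,\rho/\beta)$ and $A(a)=(S(a)-x^\circ)/\rho$. If $a,a'\in B_\varepsilon$, then $A(a)$ meets $B_1$ and*
$$|d(p,A(a))-d(p,A(a'))|\le\beta\|a-a'\|/\rho\qquad(p\in B_{10}).$$

*Proof.* Inequality (2) gives
$$d(x,S(a'))\le\beta\|a-a'\|\qquad(x\in S(a)\cap B_\delta(x^\circ)). \tag{4}$$
Since $x^\circ\in S(0)$, the set $A(a)$ meets $B_1$. A point of $A(a)$ nearest to $p\in B_{10}$ therefore lies in $B_{21}$. Apply (4) to the corresponding point of $S(a)$, and then exchange $a$ and $a'$. □

## 3. CHOOSING A POINT OF A CLOSED SET

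For $j\ge1$, let $\Gamma_j$ be a maximal $2^{-j}$-separated subset of $X$, equipped with a linear order. A ball of radius $10\cdot2^{-j}$ contains at most $L=21^m$ of its points. Let $\rho_j$ be independent random numbers, with $\rho_j$ uniform on $[2^{-j},2^{1-j}]$.

Given a closed set $A$ meeting $B_1$, put $p_0=0$. Call $p\in\Gamma_j$ *admissible* if
$$|p-p_{j-1}|\le10\cdot2^{-j},\qquad d(p,A)\le\rho_j,$$
and let $p_j$ be the first admissible point. We will use the following observation.

$(*)$ If $y\in A$ and $|y-p_{j-1}|\le8\cdot2^{-j}$, then every point of $\Gamma_j$ within $2^{-j}$ of $y$ is admissible.

Since $d(p_{j-1},A)\le4\cdot2^{-j}$, admissible points exist. The sequence $p_j$ converges to a point $s(A)\in A\cap B_{10}$, and
$$|s(A)-p_j|\le10\cdot2^{-j}. \tag{5}$$

In the next two propositions $A$ and $A'$ are closed sets meeting $B_1$, and $t>0$ satisfies
$$|d(p,A)-d(p,A')|\le t\qquad(p\in B_{10}).$$
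The same orders and radii are used for both sets.

**Proposition 2.** *For any fixed orders, $\mathbb P\{|s(A)-s(A')|>r\}\le80Lt/r$ for all $r>0$.*

*Proof.* Let $j^*$ be the first index at which the two sequences differ. The event $j^*=j$ requires $\rho_j$ to lie between $d(p,A)$ and $d(p,A')$ for one of at most $L$ points $p\in B_{10}$. Hence
$$\mathbb P\{j^*=j\mid\text{steps }1,\dots,j-1\}\le Lt\,2^j. \tag{6}$$
By (5), $|s(A)-s(A')|\le40\cdot2^{-j^*}$. Sum (6) over the indices with $2^j<40/r$. □

**Proposition 3.** *Order the points of the nets by independent uniform labels, independent also of the radii. Suppose that $A\cap B_{10}$ is covered by $N$ balls of radius $t$ centered in $A$. Then*
$$\mathbb E|s(A)-s(A')|\le C_m\,t\,(1+\log N).$$

*Proof.* We may assume $t\le1$. Let $J$ be the largest integer with $2^{-J}\ge t$, and let $d_j$ be the diameter of $A\cap B_{21\cdot2^{-j}}(p_{j-1})$. This diameter is determined by the first $j-1$ steps.

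If $j^*=j\le J$, then (5) and $d(s(A'),A)\le t$ give $|s(A)-s(A')|\le t+d_j$. If $j^*>J$, this distance is at most $40t$. Estimate (6) still holds, so
$$\mathbb E|s(A)-s(A')|\le41t+Lt\,\mathbb E\sum_{j=1}^J2^jd_j. \tag{7}$$

For $y\in A$, call an index $i\in\{0,\dots,J-2\}$ *branching* if there is $y'\in A$ with $2^{-i-1}<|y'-y|\le2^{-i}$. Let $b(y)$ be the number of branching indices.

Suppose $|s(A)-y|\le t$. For $j\le J$, the ball defining $d_j$ then lies in $B_{2^{6-j}}(y)$. Thus, for $6\le j\le J$,
$$d_j\le2^{2-J}+2\sum_{\text{branching }i\ge j-6}2^{-i}.$$
Also $2^jd_j\le42$ for all $j$. Summation gives
$$\sum_{j=1}^J2^jd_j\le C(1+b(y)). \tag{8}$$

Next, fix $y\in A$ and a branching index $i$, and condition on the first $i$ steps. There is $z\in A$ with
$$|z-p_i|\le4\cdot2^{-i},\qquad |z-y|>2^{-i-1}.$$
Indeed, take $z=y'$ if $|p_i-y|\le3\cdot2^{-i}$, and a point of $A$ nearest to $p_i$ otherwise.

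By $(*)$, with conditional probability at least $L^{-6}$, each of the next six steps selects a net point nearest to $z$. In that case $|s(A)-z|\le11\cdot2^{-i-6}$, and therefore $|s(A)-y|>2^{-i-2}\ge t$. Using branching indices at least six apart, we obtain
$$\mathbb P\{|s(A)-y|\le t\}\le(1-L^{-6})^{b(y)/6}=e^{-q\,b(y)},$$
where $q>0$ depends only on $m$.

Let $\hat y$ be the first of the $N$ centers within $t$ of $s(A)$. Then $\mathbb E e^{q\,b(\hat y)}\le N$, and Jensen's inequality gives $\mathbb E\,b(\hat y)\le q^{-1}\log N$. Combine this with (7) and (8). □

## 4. UPPER ESTIMATES

Regularity is equivalent to an implicit function theorem in weak $L^1$.

**Theorem 1.** *One has*
$$\frac1{\hat\theta}\le\lambda[\Omega_1,\dots,\Omega_n](x^\circ)\le\frac{80\cdot21^m}{\hat\theta}.$$
*In particular, the system is regular at $x^\circ$ if and only if it has a random solution rule satisfying (3).*

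*Proof.* Suppose (3) holds. For $\omega_i\in\Omega_i$ near $x^\circ$, put $\bar a=(\omega_i-x^\circ)_i$. Then $s(\bar a)=x^\circ$. Taking $r>K\|a\|$ in (3) shows that $d(x^\circ,S(\bar a+a))\le K\|a\|$ for small $a$. This gives (1) for all $\alpha<1/K$.

Conversely, suppose (2) holds. Order each net by distance from the origin. By $(*)$, $s(A)=0$ whenever $0\in A$. Propositions 1 and 2 show that the rule $a\mapsto x^\circ+\rho\,s(A(a))$ satisfies (3) with $K=80L\beta$. □

**Theorem 2.** *Suppose (2) holds, and let $\varepsilon$ be as in Proposition 1.*

(i) *There is a random solution rule on $B_\varepsilon$ such that, for $t=\|a-a'\|>0$,*
$$\mathbb E|s(a)-s(a')|\le C_m\beta t\,(1+\log N),$$
*where $N$ is the least number of balls of radius $\beta t$, centered in $S(a)$, that cover $S(a)\cap B_\delta(x^\circ)$. In particular, $N$ may be replaced by $(1+2\delta/(\beta t))^m$, or by the number of points of $S(a)\cap B_\delta(x^\circ)$.*

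(ii) *On a cube $I\subset B_\varepsilon$ centered at $0$ there is a deterministic solution rule such that*
$$\int_{I\cap(I-h)}|s(a+h)-s(a)|\,da=O\big(\|h\|\log(1/\|h\|)\big)\qquad(h\to0).$$

*Proof.* Part (i) follows from Propositions 1 and 3 and the volume bound for covering numbers.

For (ii), assign $x^\circ$ to $I$. Assign to each dyadic subcube, with center $a$, a point of $S(a)$ nearest to the point assigned to its parent. By (4), the step at level $j$ has length at most $\beta\varepsilon2^{-j}$, so all assigned points remain in $B_\delta(x^\circ)$.

With a fixed convention on the faces, let $s(a)$ be the limit along the subcubes containing $a$. Since $S$ has closed graph, $s(a)\in S(a)$. If $a$ and $a+h$ are first separated at level $j$, then $|s(a+h)-s(a)|\le4\beta\varepsilon2^{-j}$. The set of such $a$ has measure $O(2^j\|h\|)$. Each level $j\le\log_2(1/\|h\|)$ thus contributes $O(\|h\|)$, and so do the remaining levels together. □

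**Remark 1.** *The proofs of the upper estimates use only the closedness of the graph of $S$ and (4). They apply equally to right inverses of metrically regular multifunctions with closed graph between Euclidean spaces.*

## 5. A MULTIFUNCTION WITH POSITIVE DIVERGENCE

Put $M=8\cdot400^{12}$ and $Q=[0,M]^2$. Let $e_1,e_2$ be the standard basis of $\mathbb R^2$.

**Proposition 4.** *There are a continuous finite-valued multifunction $W:Q\rightrightarrows B_2\subset\mathbb R^2$, a finite union of lines $\Sigma\supset\operatorname{bd}Q$, a unit vector $\nu$ and a number $\gamma>0$ with the following properties.*

(i) *$W=\{0\}$ on $\operatorname{bd}Q$.*

(ii) *On each component $\Delta$ of $Q\setminus\Sigma$, the graph of $W$ consists of the graphs of at most $100$ affine maps $w$. We call the pairs $(\Delta,w)$ the* pieces *of $W$.*

(iii) *The derivative $H$ of each piece has Hilbert–Schmidt norm at most $4$, and $\operatorname{tr}H\ge-2$. The components carrying a piece with $\operatorname{tr}H<1$ have total area at most $400^{-12}|Q|$.*

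(iv) *Distinct pieces $w,w'$ over the same component $\Delta$ satisfy*
$$|\langle\nu,w(\xi)-w'(\xi)\rangle|\ge\gamma\,d(\xi,\Sigma)\qquad(\xi\in\Delta).$$

*Proof.* Write $|\cdot|_1$ for the $\ell_1$ norm. For $z\in\mathbb Z^2$ and $v\in\{\pm e_1,\pm e_2\}$, define
$$w_{z,v}(\xi)=\xi-z-\min(1,\,2-|\xi-z|_1)\,v\qquad\text{on }\{|\xi-z|_1\le2\}.$$
Let $W_0(\xi)$ be the set of values of those maps that are defined at $\xi$. There are at most $100$ such maps, and $|w_{z,v}|_1\le2$.

The derivative of $w_{z,v}$ on each region of affinity is $I$ or $I+vg^\top$, with $g\in\{-1,1\}^2$. Its entries have modulus at most $2$, its diagonal entries are nonnegative, and its trace is at least $1$.

The domains are closed and locally finite, so $W_0$ is upper semicontinuous. To prove lower semicontinuity, suppose $|\xi-z|_1=2$. Some coordinate of $\xi-z$ has modulus at least $1$. Hence a lattice neighbor $z'$ of $z$ satisfies $|\xi-z'|_1=1$, and
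$$w_{z,v}(\xi)=\xi-z=w_{z',\,z-z'}(\xi).$$
Thus every value of $W_0$ at $\xi$ is attained by a map defined on a neighborhood of $\xi$. Consequently $W_0$ is continuous.

For $\xi\in Q$, obtain $W(\xi)$ by truncating both coordinates of each value to $[-d,d]$, where $d=d(\xi,\operatorname{bd}Q)$. Continuity is preserved, and (i) holds. Each row of a derivative is either unchanged or replaced by $\pm\nabla d$. Nothing is changed where $d>2$, and the rest of $Q$ has area at most $8M=400^{-12}|Q|$. A finite arrangement of lines therefore gives (ii) and (iii).

Choose $\nu$ so that $\langle\nu,w-w'\rangle$ is not identically zero for any two distinct affine maps that occur. Only finitely many directions are excluded. Add to $\Sigma$ the zero lines of those functions that are nonconstant. Then (iv) holds for some $\gamma>0$. □

## 6. ITERATION WITH BOUNDED SLOPES

Put $\kappa=1/200$ and $\eta=\min(\gamma/32,\,1/(4M))$.

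**6.1. Cells.** For each $2\times2$ matrix $T$ with $\|T\|<1$, fix a factorization
$$T=UDV^\top,$$
where $U,V$ are orthogonal and $D$ is symmetric positive semidefinite, with $\nu$ an eigenvector for its smaller eigenvalue. It is obtained from the singular value decomposition by an orthogonal conjugation. For $T=0$ take $U=V=I$. Set $E=(I-D^2)^{1/2}$. Then
$$E\nu=\|E\|\nu,\qquad |h|_T:=|EV^\top h|=(|h|^2-|Th|^2)^{1/2}\le|h|.$$

A *cell* is a parallelogram $P=x_0+rVE^{-1}Q$, $r>0$, together with an affine map $\ell_P:\mathbb R^2\to\mathbb R^2$ of derivative $T$. We write
$$r_P=r,\quad \alpha_P=r\|E\|,\quad \xi_P(x)=r^{-1}EV^\top(x-x_0),\quad \sigma_P(x)=d(\xi_P(x),\Sigma).$$
Each piece $(\Delta,w)$ of $W$, with derivative $H$, determines an affine map $\ell'$ with derivative $T'$:
$$\ell'=\ell_P-\kappa r\,UE\,(w\circ\xi_P),\qquad T'=U(D-\kappa EHE)V^\top. \tag{9}$$

**Proposition 5.** *One has $\|T'\|<1$ and $\frac12|h|_T\le|h|_{T'}\le2|h|_T$. Moreover,*
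$$\log\det(I-T'^\top T')-\log\det(I-T^\top T)\ge2\kappa\big(\operatorname{tr}(DH)-\tfrac12\big). \tag{10}$$

*Proof.* Since $D$ and $E$ commute,
$$I-T'^\top T'=VE(I+Z)EV^\top,\qquad Z=\kappa(DH+H^\top D)-\kappa^2H^\top E^2H.$$
Here $\|Z\|\le8\kappa+16\kappa^2\le9\kappa$, which proves the first two assertions. The inequality $\log(1+u)\ge u-u^2$ for $|u|\le1/2$ gives
$$\log\det(I+Z)\ge\operatorname{tr}Z-2\|Z\|^2\ge2\kappa\operatorname{tr}(DH)-178\kappa^2.$$
This implies (10). □

We now define the children of $P$ belonging to the piece $(\Delta,w)$. Let $V',E'$ correspond to $T'$, and consider the dyadic grid of parallelograms
$$r'V'E'^{-1}(Q+Mz),\qquad r'\in2^{\mathbb Z},\ z\in\mathbb Z^2.$$
Among those that lie in $\xi_P^{-1}(\Delta)$ and satisfy $r'\le\eta r\sigma_P(x)$ at all their points, take the maximal ones. Equipped with $\ell'$, they are the *children* belonging to this piece. They cover $\xi_P^{-1}(\Delta)$ and have disjoint interiors. A child is *bad* if its piece has $\operatorname{tr}H<1$.

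For each child $P'$,
$$\tfrac14\eta\,\sigma_P(x)\le r_{P'}/r_P\le\eta\,\sigma_P(x)\qquad(x\in P'). \tag{11}$$
To check the lower bound, note that by maximality the next larger dyadic parallelogram contains a point with $r\sigma_P<2r'/\eta$. Its diameter in $|\cdot|_T$ is at most $6Mr'$, and $r\sigma_P$ is $1$-Lipschitz in that norm. Hence $r\sigma_P\le(2/\eta+6M)r'\le4r'/\eta$ on $P'$.

In particular, the children form a locally finite cover of $\xi_P^{-1}(\Delta)$. Proposition 5 gives $\|E'\|\le2\|E\|$. Therefore, for $x\in P'$,
$$r_{P'}\le r_P/4,\qquad \alpha_{P'}\le2\eta\,\sigma_P(x)\,\alpha_P\le\alpha_P/2,\qquad |\ell_{P'}(x)-\ell_P(x)|\le2\kappa\alpha_P. \tag{12}$$

Start with the cell $Q$, with $r_Q=1$ and $\ell_Q=0$, and repeat the construction. This gives a tree of cells. Let $\mathcal P_k$ be its $k$th generation. Distinct nodes count as distinct cells, even when their parallelograms coincide.

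**Proposition 6.** *There is an absolute constant $C_1\ge1$ such that*
$$\sum_{P\in\mathcal P_k}|P|\le100^k|Q|,\qquad \sum_{P\in\mathcal P_k}|P|\,r_P^{-1/2}\le C_1^k|Q|.$$
*The cells of $\mathcal P_k$ whose line of descent contains more than $k/12$ bad cells have total area at most $2^{-k}|Q|$.*

*Proof.* The children of $P$ have total area at most $100|P|$. By (11),
$$\sum_{P'}|P'|\,(r_P/r_{P'})^{1/2}\le100\,\frac{|P|}{|Q|}\int_Q\Big(\frac4{\eta\,d(\xi,\Sigma)}\Big)^{1/2}d\xi=:C_1|P|.$$
The integral is finite. Induction proves the first two estimates.

The bad children of $P$ have total area at most $100\cdot400^{-12}|P|$. There are $2^k$ patterns of bad steps. The area in the last assertion is therefore at most $2^k100^k400^{-k}|Q|=2^{-k}|Q|$. □

**6.2. Limit multifunctions.** Let $G$ be the set of $x\in Q$ such that $\sigma_P(x)>0$ for every cell $P$ containing $x$. Its complement in $Q$ lies in countably many lines.

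A *chain over* $x\in G$ is a sequence of cells $P_0=Q,P_1,\dots$ containing $x$, each a child of the preceding one. At each step there is exactly one possible child for each piece lying over $\xi_{P_j}(x)$.

**Proposition 7.** *Let $Y$ be a finite-dimensional normed space, and let $\Lambda_P:\mathbb R^2\to Y$ be uniformly bounded linear maps indexed by the cells. Define affine maps by*
$$\varphi_Q=0,\qquad \varphi_{P'}=\varphi_P+\Lambda_P(\ell_{P'}-\ell_P) \tag{13}$$
*for each child $P'$ of $P$. Suppose that all $\varphi_P$ are $1$-Lipschitz.*

*Then each cell $P$ carries a compact-valued $1$-Lipschitz multifunction $\Phi_P$, equal to $\{\varphi_P\}$ on $\operatorname{bd}P$. For $x\in G\cap P$, its value is the set of limits $\lim_j\varphi_{P_j}(x)$ along the chains over $x$ that pass through $P$.*

*Proof.* Put $\Phi_P^0=\{\varphi_P\}$ and
$$\Phi_P^1(x)=\varphi_P(x)-\kappa r\Lambda_PUE\,W(\xi_P(x)).$$
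The latter multifunction is continuous. Define $\Phi_P^{j+1}(x)$ to be $\Phi_P^1(x)$ if $\sigma_P(x)=0$, and otherwise the union of $\Phi_{P'}^j(x)$ over the children containing $x$. For $j=0$ this agrees with the formula above.

Each $\Phi_P^j$ equals $\{\varphi_P\}$ on $\operatorname{bd}P$. By (12), its values lie within $K\alpha_P$ of $\varphi_P$, where $K=4\kappa\sup\|\Lambda_P\|$.

We prove by induction on $j$ that all $\Phi_P^j$ are $1$-Lipschitz. The children belonging to one piece have the same affine map $\varphi_{P'}$, so their multifunctions agree on common boundaries. They join to give a $1$-Lipschitz multifunction on the convex set $\xi_P^{-1}(\Delta)$. The union over the pieces, which is $\Phi_P^{j+1}$, is also $1$-Lipschitz there. By (12),
$$d_H(\Phi_P^{j+1}(x),\Phi_P^1(x))\le2K\eta\,\alpha_P\,\sigma_P(x).$$
Thus $\Phi_P^{j+1}$ is continuous on $P$. It is $1$-Lipschitz on each of finitely many closed convex polygons covering $P$, and hence on $P$.

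Finally, (12) gives $d_H(\Phi_P^{j+1},\Phi_P^j)\le K2^{-j}\alpha_P$. Let $\Phi_P$ be the uniform limit. The cells containing $x\in G$ form a finitely branching tree without terminal nodes. Compactness of its set of chains gives the stated description of $\Phi_P(x)$. □

Fix $\tau\in[0,1]$, and call a cell *active* if $r_P\ge\tau$. Ancestors of active cells are active. Take $\Lambda_P=I$ for active cells and $\Lambda_P=0$ for the others. From now on $\varphi_P$ and $\Phi_P$ refer to this choice.

Every $\varphi_P$ is the map $\ell$ of some cell, so it is $1$-Lipschitz by Proposition 5. Define $F_\tau=\Phi_Q$ on $Q$ and $F_\tau=\{0\}$ elsewhere. Then $F_\tau:\mathbb R^2\rightrightarrows\mathbb R^2$ is compact-valued and $1$-Lipschitz.

**6.3. The test field.** Fix also $k\ge1$. Let $\psi_P$ be the affine maps given by (13) with
$$\Lambda_P=-\kappa^{-1}V(I+D)^{-1}U^\top$$
for active cells of generation less than $k$, and $\Lambda_P=0$ for all other cells. These multipliers have norm at most $200$.

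By (9), each step with a nonzero multiplier adds the matrix
$$V(I+D)^{-1}EHEV^\top \tag{14}$$
to $\nabla\psi_P$. Its norm is at most $4$, and its trace is $\operatorname{tr}H-\operatorname{tr}(DH)$.

A chain over $x\in G$ determines two limits,
$$y=\lim_j\varphi_{P_j}(x)\in F_\tau(x),\qquad z=\lim_j\psi_{P_j}(x).$$

**Proposition 8.** *The limit $z$ depends only on $(x,y)$. Write $z=\Psi(x,y)$. For $x,x'\in G$, $y\in F_\tau(x)$ and $y'\in F_\tau(x')$, the following hold.*

(i) *$|\Psi(x,y)|\le4$, and*
$$|\Psi(x',y')-\Psi(x,y)|\le4k|x'-x|+600\,(|y'-y|+|x'-x|).$$

(ii) *Suppose a chain giving $y$ passes through an active cell $P\in\mathcal P_k$. Then every chain giving $y$ passes through $P$. If also $x'\in P$, then*
$$|\Psi(x',y')-\Psi(x,y)-\nabla\psi_P\,(x'-x)|\le600\,(|y'-y|+|x'-x|).$$

(iii) *If $P\in\mathcal P_k$ is active and its line of descent contains at most $k/12$ bad cells, then $\operatorname{tr}\nabla\psi_P\ge k/4$.*

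*Proof.* Consider two distinct chains over the same point $x$. Let $P$ be their last common cell, and $P',P''$ the next cells. If $P$ is inactive, both chains give the same $y$ and the same $z$.

Suppose $P$ is active, and put $\zeta=|\ell_{P'}(x)-\ell_{P''}(x)|$. Since $E\nu=\|E\|\nu$, formula (9) and Proposition 4(iv) give
$$\zeta\ge\kappa\gamma\,\alpha_P\,\sigma_P(x)>0.$$
By (12), the later increments of $\ell$ along either chain have total length at most
$$8\kappa\eta\,\alpha_P\,\sigma_P(x)\le\zeta/4.$$
The two values of $y$ thus differ by at least $\zeta/2$. The two values of $z$ differ by at most $200(\zeta+\zeta/2)=300\zeta$. Hence $\Psi$ is well defined, and
$$\Psi(x,\cdot)\ \text{ is $600$-Lipschitz on }F_\tau(x). \tag{15}$$
This also proves the first assertion of (ii). The bound $|\Psi|\le4$ follows from (12) and $\alpha_Q=1$.

Apply Proposition 7 to the pairs $(\varphi_P,\psi_P)$, with the norm $\max(|y|,|z|/(4k))$. They are $1$-Lipschitz by (14). We obtain $\tilde y\in F_\tau(x')$ with
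$$|\tilde y-y|\le|x'-x|,\qquad |\Psi(x',\tilde y)-\Psi(x,y)|\le4k|x'-x|.$$
Now (15) gives (i).

In (ii), choose instead $\tilde y\in\Phi_P(x')$ with $|\tilde y-y|\le|x'-x|$. Then $\Psi(x,y)=\psi_P(x)$ and $\Psi(x',\tilde y)=\psi_P(x')$. Apply (15) again.

For (iii), let $D_j,H_j$ be the matrices used in the $k$ steps leading to $P$. The quantity $\log\det(I-T^\top T)$ is zero at the root and is never positive. Summing (10) therefore gives $\sum_j\operatorname{tr}(D_jH_j)\le k/2$. On the other hand, $\sum_j\operatorname{tr}H_j\ge k-3k/12=3k/4$. The assertion follows from (14). □

## 7. LOWER ESTIMATES

A *measure-valued selection* of a multifunction $F$ is a measurable family of probability measures $\mu_x$ with $\mu_x(F(x))=1$. Ordinary selections correspond to Dirac measures. The laws of a random selection $f$ form a measure-valued selection, and $d_K(\mu_x,\mu_{x'})\le\mathbb E|f(x)-f(x')|$.

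**Theorem 3.** *There are absolute constants $c,C>0$ and, for each $\tau\in[0,1]$, a compact-valued $1$-Lipschitz multifunction $F_\tau:\mathbb R^2\rightrightarrows\mathbb R^2$, equal to $\{0\}$ outside $(0,1)^2$, with the following properties.*

(i) *Let $t>0$, and let $R$ be a square with sides parallel to the axes such that $R$, $R+te_1$ and $R+te_2$ lie in $[0,1]^2$. Every measure-valued selection of $F_\tau$ on their union satisfies*
$$\sum_{i=1}^2\int_R d_K(\mu_x,\mu_{x+te_i})\,dx\ \ge\ t\Big(c\,|R|\log\frac1{\max(t,\tau)}-C\Big). \tag{16}$$

(ii) *If $\tau>0$, the graph of $F_\tau$ is a union of at most $C\tau^{-18}$ graphs of affine maps over convex polyhedral sets.*

*Proof.* We work with the multifunctions of Section 6 and the square $Q$. Replacing $F_\tau(x)$ by $F_\tau(Mx)/M$ afterwards changes only the constants.

(i) Put $t_*=\max(t,\tau)$, and let $k$ be the largest integer with $(2C_1)^k\le t_*^{-1/2}$. We may assume $k\ge1$, since otherwise (16) holds once $C$ is large enough.

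Call $x$ *exceptional* if it belongs to a cell $P\in\mathcal P_k$ such that at least one of the following holds:

- the line of descent of $P$ contains more than $k/12$ bad cells;
- $P$ is inactive;
- $x+te_i\notin P$ for some $i$.

Since $|te_i|_T\le t$, the proportion of points of $P$ that leave $P$ under the shift $te_i$ is at most $\min(1,t/r_P)\le(t/r_P)^{1/2}$. For an inactive cell, $1\le(\tau/r_P)^{1/2}$. By Proposition 6, the exceptional set $G'$ satisfies
$$|G'|\le\big(2^{-k}+3t_*^{1/2}C_1^k\big)|Q|\le4\cdot2^{-k}|Q|. \tag{17}$$

By Proposition 8(i), $\Psi$ is continuous on the graph of $F_\tau$ over $G$. Define, almost everywhere,
$$u(x)=\int\Psi(x,y)\,d\mu_x(y).$$
Then $u=(u_1,u_2)$ is measurable and $|u|\le4$. Put
$$g(x)=\sum_{i=1}^2\big(u_i(x+te_i)-u_i(x)\big),\qquad v(x)=\sum_{i=1}^2d_K(\mu_x,\mu_{x+te_i}).$$

For almost every $x\in R$, the points $x$, $x+te_1$ and $x+te_2$ belong to $G$. Suppose such an $x$ is not exceptional. Each $y\in F_\tau(x)$ then determines an active cell $P(y)\in\mathcal P_k$ containing all three points. The map $y\mapsto P(y)$ partitions $F_\tau(x)$ into finitely many compact sets.

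Integrate the $i$th coordinate of the estimate in Proposition 8(ii) against an optimal coupling of $\mu_x$ and $\mu_{x+te_i}$. Add the results for $i=1,2$. Both couplings have first marginal $\mu_x$, so Proposition 8(iii) gives
$$g(x)+600\,(v(x)+2t)\ \ge\ t\int\operatorname{tr}\nabla\psi_{P(y)}\,d\mu_x(y)\ \ge\ kt/4.$$
For exceptional $x$, Proposition 8(i) shows that the left-hand side is at least $-8kt$.

The integral of $g$ cancels except on four strips of width at most $t$, so $\int_Rg\le16Mt$. Consequently
$$600\int_Rv\ \ge\ t\Big(\frac k4|R|-9k|G'|-1200|Q|-16M\Big).$$
By (17), $k|G'|$ is bounded by an absolute constant. Since $k\ge\log(1/t_*)/(2\log(2C_1))-1$, this proves (16).

(ii) An active cell has generation at most $\log_4(1/\tau)$ and area at least $\tau^2|Q|$. By Proposition 6 there are at most $C\tau^{-6}$ active cells. Each contributes a bounded number of lines $\xi_P^{-1}(\Sigma)$ and of affine maps (9).

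These lines cut $Q$ into at most $C\tau^{-12}$ convex polygons. Over the interior of each polygon, $F_\tau$ is given by a fixed collection of at most $C\tau^{-6}$ of these affine maps. By continuity the same is true on its closure. Four half-planes cover the complement of $Q$. □

**Corollary 3.1.** *No selection of $F_0$ has bounded variation on any nonempty open subset of $(0,1)^2$.*

*Proof.* For a map of bounded variation and a compact square $R$ in its domain, the left-hand side of (16) is $O(t)$ (see, for example, [5]). □

**Corollary 3.2.** *Let $m\ge2$. Consider maps that assign to a nonempty compact set $A\subset B_1\subset\mathbb R^m$ a probability measure $\mu_A$ on $A$.*

(i) *Some such map has modulus of continuity $O(t\log(1/t))$ from $d_H$ to $d_K$. The modulus $\omega$ of every such map satisfies*
$$\liminf_{t\to+0}\frac{\omega(t)}{t\log(1/t)}\ge c.$$

(ii) *On sets with at most $N$ points, $N\ge2$, the best Lipschitz constant of such a map lies between $c\log N$ and $C_m\log N$.*

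*Proof.* For the upper estimates, take the law of $s(A)$ in Proposition 3. For the lower ones we may assume that the map is continuous. Apply (16) to $x\mapsto\mu_{F_\tau(x)}$ and let $t\to0$. Take $\tau=0$ in (i), and $\tau=(C/N)^{1/18}$ for large $N$ in (ii). For the remaining $N$, singletons show that the Lipschitz constant is at least $1$. □

We can now return to set systems.

**Theorem 4.** *Let $m\ge4$. There is an absolute constant $c>0$ for which the following hold.*

(i) *There are closed sets $\Omega_1,\Omega_2\subset X$ and a common point $x^\circ$ satisfying (2) with $\beta=4$ and every $\delta$, such that every deterministic or random solution rule near $0$ satisfies*
$$\liminf_{t\to+0}\ \frac1{t\log(1/t)}\ \sup_{\|h\|=t}\ \frac1{|I|}\int_I\mathbb E|s(a+h)-s(a)|\,da\ \ge\ c$$
*for all sufficiently small coordinate cubes $I$ centered at $0$.*

(ii) *For every sufficiently large $N$ there are sets $\Omega_1,\Omega_2\subset X$, each a union of at most $N$ convex polyhedra, satisfying (2) at a common point with $\beta=4$ and every $\delta$, such that each $S(a)$ has at most $N$ points and every random solution rule on $B_1$ satisfies*
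$$\sup_{a\ne a'}\frac{\mathbb E|s(a)-s(a')|}{\|a-a'\|}\ \ge\ c\log N.$$

*Proof.* Write $X=\mathbb R^2\times\mathbb R^{m-2}$ and $a_i=(a_i^1,a_i^2)$. Regard $F_\tau$ as taking values in $\mathbb R^{m-2}$. Let $p=(\frac12,\frac12)$, put
$$\Omega_1=\operatorname{gph}F_\tau,\qquad \Omega_2=\{p\}\times\mathbb R^{m-2},$$
and choose any $x^\circ\in\Omega_1\cap\Omega_2$. Then
$$S(a)=\{p-a_2^1\}\times\big(F_\tau(p+a_1^1-a_2^1)-a_1^2\big),$$
so $S$ is $4$-Lipschitz.

Given $x$ and $a$, let $\omega_i\in\Omega_i$ be nearest to $x+a_i$, and put $a'=(\omega_i-x)_i$. Then $x\in S(a')$ and $\|a-a'\|=\max_i d(x+a_i,\Omega_i)$. This proves (2) with $\beta=4$.

Let $s=(s^1,s^2)$ be a solution rule, possibly random. Fix all components of $a$ except $a_1^1$. Then $s^2(a)+a_1^2$ is a selection of $F_\tau$ in the variable $p+a_1^1-a_2^1$, and its increments are no larger than those of $s$.

For (i), take $\tau=0$. Apply (16) to the laws of this selection on each two-dimensional slice of $I$, and integrate over the other components. This is legitimate because the constants in (16) do not depend on the selection.

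For (ii), take $\tau=(C/N)^{1/18}$, with $C$ as in Theorem 3(ii). Set the other components of $a$ equal to zero, and apply (16) with $R=[\frac14,\frac34]^2$ and $t<\min(\tau,\frac14)$. □

**Remark 2.** *The dimensions in Theorem 3 are the smallest possible. A compact-valued Lipschitz multifunction of one variable has a Lipschitz selection [4, 10], and for compact values in $\mathbb R$ one can take $\min F(x)$. We have not determined the optimal mean modulus for set systems in dimensions two and three, nor the optimal dependence of the constants on $m$.*
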